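Claude

*Autonomous unpublished manuscript*

• LETTER •

# Trained versus fixed hidden layers: asymptotic error and neuron distribution of optimal shallow ReLU$^k$ networks on the sphere

Dear editor,

A shallow network becomes a convex model once its hidden layer is fixed. Yu et al. [1], following Fang et al. [2], take the inner weights from minimal Riesz energy points and present the result as an equivalent of a trained network. The evidence for such an equivalence consists of orders of convergence. Trained ReLU$^k$ networks with $n$ neurons approximate every target of finite variation norm at order $n^{-1/2-(2k+1)/(2d)}$ [3, 4]. Well-spread fixed layers reach this order on a Sobolev space [5, 6], and quasi-uniform layers saturate at it on the sphere [7]. These results do not say what training achieves on a given target, where it puts the neurons, or how much a fixed layer loses.

We answer these questions for the population square loss, when the inputs have a smooth positive density on a sphere and training means global optimization. For every target of finite variation norm, the normalized optimal error has a limit. We identify this limit and, when it is positive, the limiting distribution of the neurons. We also find the best asymptotic error of a fixed layer with a prescribed continuous positive density. Finally, on a cap where the target's density of neurons lies between two positive constants, we show that trained Heaviside and ReLU neurons are quasi-uniform, as Riesz points are.

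*The trained model and the fixed model.* Fix integers $d\ge1$ and $k\ge0$. Let $\sigma(t)=t_+^k$, which is the Heaviside function for $k=0$ and ReLU for $k=1$. Put
$$s=\frac{d+2k+1}{2},\qquad \beta=\frac{2s}{d},\qquad p=\frac{2}{1+\beta}=\frac{2d}{2d+2k+1}.$$
Errors are measured in $L^2_\rho(\mathbb S^d)$, where the weight $\rho$ is smooth and strictly positive. By homogeneity, this includes every nondegenerate Gaussian input on $\mathbb R^{d+1}$.

Let $\mathcal P$ be the space of homogeneous polynomials of degree $k$. It is an output bias for $k=0$ and a linear skip connection for $k=1$. Modulo $\mathcal P$, the weights $w$ and $-w$ give the same neuron up to sign. A hidden layer is therefore a finite subset $W$ of $\mathbb P=\mathbb S^d/\pm$, whose volume element we denote by $dw$. Define
$$\mathcal H_W=\mathcal P+\operatorname{span}\{\sigma(w\cdot x):w\in W\},$$
$$e(f,W)=\operatorname{dist}_{L^2_\rho}(f,\mathcal H_W),\qquad E_n(f)=\inf_{|W|\le n}e(f,W).$$
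Thus $e(f,W)$ is the error of the fixed model and $E_n(f)$ is the error of full training.

A *target* is a function of finite variation norm, that is,
$$f(x)=P(x)+\int_{\mathbb S^d}\sigma(w\cdot x)\,d\nu(w),$$
where $P\in\mathcal P$ and $\nu$ is a finite signed measure. Let $\nu'$ be the density of the absolutely continuous part of $\nu$, and put $h(w)=\nu'(w)+(-1)^{k+1}\nu'(-w)$. By Appendix A, $f$ determines $h$. We call $f$ *regular* if $\nu$ can be taken absolutely continuous with $h\in L^2$.

*Theoretical behaviors.* One constant governs the local cost of replacing a density by neurons. For $0\ne\xi\in w^\perp$, let
$$g_w(\xi)=k!^2(2\pi)^{d-1}\big(\rho(\xi/|\xi|)+\rho(-\xi/|\xi|)\big)|\xi|^{-2s}.$$
Define the periodic minimal energy
$$\kappa(w)^2=\inf\;N^\beta\sum_{j\in\mathbb Z^d\setminus\{0\}}g_w(2\pi j)\,|\hat c(j)|^2,\qquad \hat c(j)=\sum_{i=1}^Nc_i\,\mathrm e^{-2\pi\mathrm i\,j\cdot z_i}.\tag{1}$$
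The infimum is over isometric identifications of $w^\perp$ with $\mathbb R^d$, integers $N\ge1$, points $z_i\in[0,1)^d$, and real weights with $\sum c_i=1$. The function $\kappa$ is positive, continuous and independent of the target. For the uniform probability density it is a constant between $c_kd^{-k/2}$ and $C_kd^{-k/2}$, where $c_k,C_k>0$ depend only on $k$ (Appendix B).

Our main result is Theorem 1, which is proved in Appendix D.

**Theorem 1.** For every target $f$,
$$\lim_{n\to\infty}n^{s/d}E_n(f)=\Big(\int_{\mathbb P}|\kappa h|^p\,dw\Big)^{1/p}.\tag{2}$$
Suppose further that $h$ is not almost everywhere zero, $|W_n|\le n$ and $e(f,W_n)/E_n(f)\to1$. Then, weakly on $\mathbb P$,
$$\frac1n\sum_{w\in W_n}\delta_w\ \longrightarrow\ \frac{|\kappa h|^p\,dw}{\int_{\mathbb P}|\kappa h|^p}.\tag{3}$$

The outer weights are unrestricted in size and sign. Every element of $\mathcal P$ is a combination of a bounded number of neurons, so Theorem 1 also holds for networks without the polynomial term.

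The next theorem, proved in Appendix C, treats fixed layers.

**Theorem 2.** (i) Suppose that $|W_n|\le n$ and that $n^{-1}\sum_{w\in W_n}\delta_w$ converges weakly to a measure whose absolutely continuous part has density $q$. Then every target satisfies
$$\liminf_{n\to\infty}n^\beta e(f,W_n)^2\ge\int_{\mathbb P}\kappa^2h^2q^{-\beta}\,dw,$$
where the integrand is $0$ wherever $h=0$.

(ii) Let $q$ be a continuous positive probability density on $\mathbb P$, and let $\varepsilon>0$. There are layers $W_n$ with $|W_n|\le n$, independent of the target, such that every regular target satisfies
$$\limsup_{n\to\infty}n^\beta e(f,W_n)^2\le(1+\varepsilon)\int_{\mathbb P}\kappa^2h^2q^{-\beta}\,dw.$$

We now pass to the scale of individual neurons. Call $(W_n)$ *trained on $f$* if $|W_n|\le n$ and $e(f,W_n)^2\le(1+o(1/n))E_n(f)^2$. This includes exact minimizers whenever they exist. Theorem 3 is proved in Appendix E.

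**Theorem 3.** Let $\Omega$ be an open cap such that $\nu$ is absolutely continuous on $\Omega\cup(-\Omega)$, and $h$ or $-h$ lies between two positive constants on $\Omega$. Let $\Omega'\subset\Omega$ be compact, and let $(W_n)$ be trained on $f$. There is a constant $C$ such that, for all large $n$, the following hold in $\mathbb P$.

(i) Every ball of radius $Cn^{-1/d}$ centered in $\Omega'$ meets $W_n$.

(ii) Every ball of radius $n^{-1/d}$ centered in $\Omega'$ contains at most $C$ points of $W_n$.

(iii) If $k\le1$, distinct points of $W_n\cap\Omega'$ are at least $n^{-1/d}/C$ apart.

These theorems give a precise meaning to the equivalence of the two models.

**Corollary 1.** Let $f$ be a target whose $h$ is not almost everywhere zero.

(i) Let $R_n$ be minimal Riesz $\tau$-energy sets of $n$ points on $\mathbb S^d$, with $\tau>d$. With averages taken over $\mathbb P$,
$$\liminf_{n\to\infty}\frac{e(f,R_n)}{E_n(f)}\ge\frac{(\operatorname{avg}|\kappa h|^2)^{1/2}}{(\operatorname{avg}|\kappa h|^p)^{1/p}}.$$
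The right side exceeds $1$ unless $\kappa|h|$ is constant almost everywhere, and it is infinite if $h\notin L^2$. If $f$ is regular, the ratio on the left is bounded.

(ii) Let $k$ be odd. Let $(W_n)$ be trained on one regular target whose density $h$ lies between two positive constants. Then $e(f,W_n)/E_n(f)$ is bounded for every regular $f$ as above, with a bound depending on $f$.

For $d=1$, Theorem 1 is a periodic form of the asymptotics of free-knot splines [8]. Its scheme, a cell problem followed by Hölder's inequality, comes from Zador's quantization theorem [9]. Theorem 3 parallels Gruber's theorem on optimal quantizers [10]. The duality and the periodic constructions that we use go back to Sobolev's theory of cubature [11]. Recent related work concerns orders of quantization for power kernels [12] and densities for sampled inner weights [13]. Unlike a quantizer point, a neuron acts on half of the input space, and nearby neurons can cancel with arbitrarily large weights. The proofs must control both effects.

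The map $x\mapsto(x,1)$ transfers the results to networks with thresholds on $\mathbb R^d$, for the activation $t^k\operatorname{sgn}t$ and the input weight $(1+|x|^2)^{-s}$. They do not cover the bounded domain of [1], which corresponds to a weight $\rho$ vanishing on an open set. There, for $d\ge2$, smooth targets admit faster rates [14].

*Conclusion.* In the setting above, a Riesz layer matches full training up to a constant factor on each regular nonpolynomial target. Training improves the constant by following the density (3), and its gain is unbounded when $h\notin L^2$. We have not determined the exact value of $\kappa$ or proved separation for $k\ge2$. The results make no assertion about gradient methods or the hinge loss.

**Supporting information** Appendixes A–E follow the references.

## Appendix A. The dual problem

Let $H$ consist of the $u\in H^s(\mathbb S^d)$ with $u(-w)=(-1)^{k+1}u(w)$. We use the pairing $\langle u,v\rangle=\int_{\mathbb P}uv$ and write $\|\cdot\|_s$ for the Sobolev norm. In a small chart of $\mathbb P$, elements of $H$ are ordinary functions. They are continuous because $s>d/2$, so measures act on $H$. In charts, $\nu$ acts as a measure whose absolutely continuous part has density $h$. We write $e(\nu,W)$ and $E_n(\nu)$ for the errors of the corresponding target.

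**Lemma A1.** There is a positive, invertible, elliptic classical pseudodifferential operator $G:H^*\to H$, with principal symbol $g_w(\xi)$, such that every finite measure $\zeta$ satisfies
$$e(\zeta,\emptyset)^2=\langle G\zeta,\zeta\rangle=:\|\zeta\|_*^2.$$
Put $A=G^{-1}$, $Q(u,v)=\langle Au,v\rangle$ and $Q(u)=Q(u,u)$. Then $Q(u)\asymp\|u\|_s^2$, and
$$e(\nu,W)=\min_{\operatorname{supp}\mu\subset W}\|\nu-\mu\|_*=\sup\{\nu(u):u|_W=0,\ Q(u)\le1\}.\tag{A1}$$

*Proof.* Modulo $\mathcal P$, replace $\sigma(t)$ by $\frac12t^k\operatorname{sgn}t$. Let $T$ be integration against this kernel over $\mathbb P$. By the Funk–Hecke formula (compare [3]), $T$ multiplies harmonics of degree $m\equiv k+1\pmod2$ by $(-1)^{(m-k-1)/2}M(m)$, where
$$M(m)=\frac{k!\,\pi^{(d-1)/2}\,\Gamma((m-k)/2)}{2^{k+1}\,\Gamma((m+k+d+1)/2)}\sim k!\,(2\pi)^{(d-1)/2}m^{-s}.$$
None of these numbers vanishes. Since $T\zeta$ and $\mathcal P$ have opposite parity,
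$$e(\zeta,\emptyset)\asymp\|T\zeta\|_{L^2}\asymp\|\zeta\|_{-s}.$$

Put $\rho^\sharp(x)=\rho(x)+\rho(-x)$. The projection onto $\mathcal P$ contributes a smoothing operator of finite rank, so $G=T^*\rho^\sharp T$ up to smoothing. Let
$$L=\sqrt{-\Delta+(d-1)^2/4}-(d-1)/2,$$
which multiplies harmonics by their degree. Again up to smoothing,
$$G=M(L)\,\mathrm e^{-\mathrm i\pi L/2}\rho^\sharp\,\mathrm e^{\mathrm i\pi L/2}M(L).$$

After modification on a bounded interval, $M$ is a classical symbol, so $M(L)$ is a classical operator of order $-s$ [15]. Egorov's theorem [15] states that conjugation by $\mathrm e^{\mathrm itL}$ preserves classical operators and transports their principal symbols along the geodesic flow. The geodesic from $w$ in direction $\xi$ reaches $\xi/|\xi|$ at time $\pi/2$, which gives the symbol $g_w$. All these operators commute with the antipodal map and descend to $\mathbb P$. Finally, (A1) is Hilbert space duality. ∎

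We use three standard consequences of the pseudodifferential calculus [15]. A *bump* on a ball is a rescaled copy of a fixed nonzero, nonnegative smooth function, supported in that ball.

- **(P1)** The kernels of $A$ and $G$ are smooth off the diagonal, and that of $A$ is $O(|w-w'|^{-d-2s})$. A bump $v$ on $B(w,r)$ satisfies $|Av(w')|\le Cr^d(r+|w-w'|)^{-d-2s}$.
- **(P2)** If $v$ is supported in $B(w,r)$, then in normal coordinates $Q(v)=(1+o(1))(2\pi)^{-d}\int|\hat v|^2/g_w$, uniformly as $r\to0$.
- **(P3)** Write $r^{2s}A$ in coordinates dilated by $1/r$, and cut it off to a fixed ball. The resulting operators $A_r$ form a bounded family of order $2s$. If $r\to0$ and the centers tend to $w$, then in a chart normal at $w$ they converge to the multiplier $g_w^{-1}(D)$, locally in the operator norm $H^s\to H^{-s}$.

Let $|u|_{s,K}$ be the Sobolev–Slobodeckij seminorm on a coordinate ball or cube $K$ of size $r$. Its square is superadditive over disjoint sets. By the Bramble–Hilbert lemma [16], some polynomial of degree less than $s$ is uniformly within $Cr^{s-d/2}|u|_{s,K}$ of $u$ on $K$. For a small fixed $\theta$, the values of such a polynomial on a $\theta r$-net control its supremum. Hence
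$$\|u\|_{L^\infty(K)}\le Cr^{s-d/2}|u|_{s,K}\quad\text{if $u$ vanishes on a $\theta r$-net of $K$.}\tag{A2}$$
If $W$ has covering radius at most $t$ and $u|_W=0$, summing (A2) over cubes gives $\|u\|_{L^2}\le Ct^s\|u\|_s$. By (A1),
$$e(h\,dw,W)\le Ct^s\|h\|_{L^2}.\tag{A3}$$

## Appendix B. Two auxiliary lemmas

**Lemma B1.** The function $\kappa$ is continuous, positive and finite. If $\rho=1/|\mathbb S^d|$, then $\kappa^2\asymp d^{-k}$ with constants depending only on $k$.

*Proof.* The infimum (1) is monotone and homogeneous in $g_w$. A small rotation taking $w$ to $w'$ changes the symbol by a factor uniformly close to $1$. It therefore suffices to treat $\rho=1/|\mathbb S^d|$. In that case
$$g_w(2\pi j)=\gamma|j|^{-2s},\qquad \gamma=2k!^2(2\pi)^{-2k-2}/|\mathbb S^d|.$$

For the lower bound we use Vybíral's inequality [17]. For $N'$ unit vectors $x_i$ and real numbers $c_i$,
$$\sum_{i,i'}c_ic_{i'}(x_i\cdot x_{i'})^2=\Big\|\sum_i c_ix_ix_i^{\mathsf T}\Big\|_F^2\ge\frac{(\sum_i c_i)^2}{N'}.$$
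Apply it to a large block of the periodic pattern, with Gram matrix $\exp(-\pi|z-z'|^2/2t^2)$. Letting the block grow and using Poisson summation gives
$$\sum_{j\ne0}\mathrm e^{-\pi t^2|j|^2}|\hat c(j)|^2\ge\frac1{Nt^d}-1.$$
Multiply by $2\pi^st^{2s-1}/\Gamma(s)$ and integrate over $0<t<N^{-1/d}$. This yields
$$\kappa^2\ge\frac{\gamma\,\pi^s d}{\Gamma(s+1)(2k+1)}\asymp d^{-k}.$$

For the upper bound, take $N=1$ if $d=1$. Let $d\ge2$. Lattice patterns with equal weights give
$$\kappa^2\le\gamma\sum_{0\ne y\in\mathcal L}|y|^{-2s}$$
for every sublattice $\mathcal L$ of $\mathbb Z^d$ rescaled to covolume one. By density and continuity, this holds for all lattices of covolume one.

Let $B$ be the centered ball of volume one and $J=\int_{B^c}|y|^{-2s}dy$. Put $F=J$ on $B$ and $F(y)=|y|^{-2s}$ elsewhere. Siegel's theorem [18] says that the mean of $\sum_{0\ne y\in\mathcal L}F(y)$ over these lattices is $\int F=2J$. A lattice with sum at most $2J$ has no pair $\pm y\ne0$ in $B$. Hence $\kappa^2\le2\gamma J$. The radius of $B$ and the ratio $|\mathbb S^{d-1}|/|\mathbb S^d|$ are both of order $\sqrt d$, so $\gamma J\asymp d^{-k}$. ∎

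**Lemma B2.** Every finite measure $\nu$ satisfies $\limsup n^{s/d}E_n(\nu)\le C\|h\|_{L^1}$.

*Proof.* Since $E_{n+n'}(\nu_1+\nu_2)\le E_n(\nu_1)+E_{n'}(\nu_2)$, we may work in one coordinate cube $K$ and treat the absolutely continuous and singular parts separately.

Put $\alpha=s/d-1/2>0$. The Birman–Solomyak theorem [19] partitions $K$ into at most $n$ cubes $K'$ with
$$|\nu|(K')\,|K'|^\alpha\le Cn^{-1-\alpha}|\nu|(K)\,|K|^\alpha.$$
Place a net as in (A2) in each $K'$, using $O(n)$ points in all. If $u$ vanishes at these points, then
$$|\nu(u)|\le C\sum_{K'}|\nu|(K')|K'|^\alpha|u|_{s,K'}\le Cn^{-s/d}\|\nu\|\,\|u\|_s,$$
where $\|\nu\|$ is the total variation. Thus $E_n(\nu)\le Cn^{-s/d}\|\nu\|$.

Suppose that $\nu\ne0$ is singular. Apart from mass $\varepsilon$, it is carried by finitely many disjoint cubes $K_i$ of total volume at most $\varepsilon$. Partition each $K_i$ as above, with budget $\lceil n|\nu|(K_i)/\|\nu\|+n|K_i|/\varepsilon\rceil$. This gives at most $2n+O(1)$ cubes, each satisfying
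$$|\nu|(K')|K'|^\alpha\le Cn^{-1-\alpha}\varepsilon^\alpha\|\nu\|.$$
Hence $\limsup n^{s/d}E_n(\nu)\le C(\varepsilon^\alpha\|\nu\|+\varepsilon)$. Let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 2

**Part (i).** Let $\Pi$ be the limiting measure and $\Lambda=\liminf n^{s/d}e(\nu,W_n)$. We may assume that $\Lambda$ is finite and is a limit. We first prove that every continuous $b\ge0$ satisfies
$$\Big(\int|\kappa h\,b^{\beta/2}|^p\,dw\Big)^{1/p}\le\Lambda\Big(\int b\,d\Pi\Big)^{\beta/2}.\tag{C1}$$

Fix $\varepsilon>0$ and then $\eta>0$. Write $o_\eta(1)$ for quantities tending to zero with $\eta$. Choose finitely many disjoint closed cubes $K$ of diameter less than $\eta$, each in normal coordinates at its center $w_K$. Choose them, together with constants $h_K$, so that $\tilde\nu=\sum h_K1_K\,dz$ is within $\eta$ of $h\,dw$ in total variation.

By Lemma B2, we can add at most $\varepsilon n$ points to $W_n$ and obtain $W_n'$ with covering radius at most $C_\varepsilon n^{-1/d}$ and
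$$\limsup n^{s/d}e(\tilde\nu,W_n')\le\Lambda+C_\varepsilon\eta.$$
Let $N_K=|W_n'\cap K|$, and pass to a subsequence on which $N_K/n\to t_K>0$ for all $K$.

Regard $K$ as a torus and put $S_K=g_{w_K}^{-1/2}(D)$. By (1), scaling and duality on this torus, there is a periodic function $v_K$ vanishing on $W_n'\cap K$ with
$$\|S_Kv_K\|_{L^2(K)}=1,\qquad\int_Kv_K\ge\kappa(w_K)\,|K|^{(1+\beta)/2}N_K^{-\beta/2}.$$
By (A2), $\|v_K\|_{L^2(K)}\le C_{\varepsilon,K}n^{-\beta/2}$. Interpolation then gives $\|v_K\|_{s-1}\to0$.

Take a smooth $0\le\phi_K\le1$ with compact support in the interior of $K$. The symbol of $S_K$ satisfies
$$|S_K(\xi)-S_K(\xi')|\le C(1+|\xi-\xi'|)^s(1+|\xi'|)^{s-1}.$$
Expanding $v_K$ in a Fourier series and applying Schur's test to the commutator, we get
$$\|S_K(\phi_Kv_K)\|_{L^2(\mathbb R^d)}\le1+C_{\phi_K}\|v_K\|_{s-1}=1+o(1).$$
By (P2), $Q(\phi_Kv_K)\le1+o_\eta(1)+o(1)$. By (P1), $Q(\phi_Kv_K,\phi_{K'}v_{K'})\to0$ for $K\ne K'$. Also,
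$$\Big|\int_K(1-\phi_K)v_K\Big|\le C_{\varepsilon,K}\,n^{-\beta/2}\|1-\phi_K\|_{L^2(K)}.$$

Test (A1) with linear combinations of the functions $\phi_Kv_K$. Let $n\to\infty$, and then let $\phi_K\to1$ in $L^2(K)$. This gives
$$\sum_K\kappa(w_K)^2h_K^2|K|^{1+\beta}t_K^{-\beta}\le(1+o_\eta(1))(\Lambda+C_\varepsilon\eta)^2.$$
Weak convergence gives
$$\sum_Kb(w_K)t_K\le\int b\,d\Pi+\varepsilon\|b\|_\infty+o_\eta(1).$$
Call these two sums $\Sigma_1$ and $\Sigma_2$. By Hölder's inequality,
$$\Big(\sum_K|K|\,\big|\kappa(w_K)h_Kb(w_K)^{\beta/2}\big|^p\Big)^{1/p}\le\Sigma_1^{1/2}\,\Sigma_2^{\beta/2}.$$
Since $p<1$, convergence in $L^1$ implies convergence in $L^p$. Letting $\eta\to0$ and then $\varepsilon\to0$ proves (C1).

By dominated convergence with respect to $\Pi+dw$, (C1) extends to bounded Borel $b\ge0$. We set $b=0$ on a null set carrying the singular part of $\Pi$, so that $\int b\,d\Pi=\int bq$. The indicator of $\{q=0\}$ shows that $h=0$ almost everywhere on that set. On $\{q>0\}$, take $b=\min\{R,\kappa^2h^2q^{-1-\beta}\}$. Then $|\kappa hb^{\beta/2}|^p\ge bq$, so (C1) gives $\int bq\le\Lambda^2$. Let $R\to\infty$.

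**Part (ii).** Fix a small $\eta>0$. Partition $\mathbb P$, up to a null set, into finitely many open cells $K$ with null boundaries. Use normal coordinates at points $w_K\in K$. Make the cells so small that the Jacobian, $q$, $\kappa$ and the symbol vary on each by factors within $1\pm\eta/10$.

For each cell, choose a pattern $(z_i,c_i)_{i\le N}$ attaining (1) at $w_K$ within a factor $1+\eta$. Define its period $t$ by
$$N/t^d=(1-\eta)\,n\,q(w_K).$$
Put into $W_n$ all points $t(z_i+j)$, $j\in\mathbb Z^d$, that lie in $K$. For large $n$, this uses at most $(1-\eta/2)n$ points in all. Use the remaining points to make the covering radius at most $C_\eta n^{-1/d}$.

By (A3) and density, it suffices to consider smooth $h$ with compact support in the union of the cells. In a cell, write $h\,dw=\varphi\,dz$ and take $\mu=\varphi\,t^d\sum_{i,j}c_i\delta_{t(z_i+j)}$. Poisson summation gives
$$\mu-\varphi=\varphi\sum_{j\ne0}\hat c(j)\,\mathrm e^{2\pi\mathrm ij\cdot z/t}.$$
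The terms with $|j|>J$ have total $H^{-s}$ norm at most $Ct^s(\sum_{|j|>J}|j|^{-2s})^{1/2}$. Since $2s>d$, they are negligible as $J\to\infty$.

For the finitely many other terms, $G$ acts to leading order as multiplication by its principal symbol at frequency $2\pi j/t$. Products of different frequencies contribute $o(t^{2s})$ to $\|\mu-\nu\|_*^2$. By (P1), so do products from different cells. Each cell therefore contributes at most
$$(1+O(\eta))\,t^{2s}N^{-\beta}\kappa(w_K)^2\int\varphi^2+o(n^{-\beta}).$$
Substitute the value of $t$, sum over the cells, and take $\eta$ small in terms of $\varepsilon$. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

For any $q\ge0$ with $\int q\le1$, Hölder's inequality gives
$$\int\kappa^2h^2q^{-\beta}\ge\Big(\int|\kappa h|^p\Big)^{2/p}.\tag{D1}$$
If $h$ is not almost everywhere zero, equality forces $q=|\kappa h|^p/\int|\kappa h|^p$. Every sequence of normalized counting measures of layers has a weakly convergent subsequence. Thus Theorem 2(i) and (D1) give the lower bound in (2).

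For a continuous density $\tilde h$, apply Theorem 2(ii) with $q$ proportional to $(\kappa|\tilde h|+\varepsilon)^p$, and let $\varepsilon\to0$. This proves the upper bound for $\tilde h\,dw$. For a general target,
$$E_n(\nu)\le E_{n-\lfloor\varepsilon n\rfloor}(\tilde h\,dw)+E_{\lfloor\varepsilon n\rfloor}(\nu-\tilde h\,dw).$$
Apply Lemma B2 to the last term. Let $\tilde h\to h$ in $L^1$ and then $\varepsilon\to0$ to obtain (2).

For asymptotically optimal layers, every weak limit gives equality in (D1). Its absolutely continuous part is therefore the probability measure in (3), which leaves no mass for a singular part. This proves Theorem 1.

For $\tau>d$, minimal Riesz energy points on $\mathbb S^d$ are asymptotically uniform [20] and have covering radius $O(n^{-1/d})$ [21]. Corollary 1(i) follows from (2), Theorem 2(i) with constant $q$, and (A3). For Corollary 1(ii), apply Theorem 3(i) on finitely many caps, and then use (A3) and (2). ∎

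## Appendix E. Proof of Theorem 3

By a finite covering, we may assume that $\Omega$ is a small coordinate ball and that $h>0$ on it. We absorb the Jacobian into $A$ and $h$. Put
$$\ell=n^{-1/d},\qquad\lambda=\ell^{2s+d}.$$
By Theorem 1, $E_n^2\asymp n\lambda$. Throughout, $n$ is large.

Let $|W|\le n$ and $e(\nu,W)^2\le E_n^2+\lambda$. Let $\mu$ be the optimal measure on $W$, and put $u=G(\nu-\mu)$. Then
$$Au=\nu-\mu,\qquad u|_W=0,\qquad Q(u)\le Cn\lambda,\qquad\|u\|_\infty\le C\ell^s.$$
Replacing $\mu$ by $\mu+\vartheta$ changes the squared error by
$$\|\vartheta\|_*^2-2\vartheta(u).\tag{E1}$$

**Step 1. Compressing a ball.** Let $B$ have radius $r$, with $4B\subset\Omega$. Define
$$\Theta_B=\sup\{Q(u,v):\operatorname{supp}v\subset2B,\ Q(v)\le1\}.$$
Let $\phi$ be a bump on $2B$ equal to $1$ on $B$. Let $I$ be interpolation by polynomials of degree less than $s$, at a rescaled copy in $B$ of a fixed unisolvent set of $m_0$ points. Put $\vartheta(v)=\mu(\phi(Iv-v))$. Then $\mu+\vartheta$ is carried by $W\setminus B$ and these $m_0$ points.

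The Bramble–Hilbert lemma gives $Q(\phi(Iv-v))\le C|v|_{s,2B}^2$. For $v'$ supported in $2B$, Poincaré's inequality and the boundedness of $h$ give
$$|\mu(v')|\le|\nu(v')|+|Q(u,v')|\le(Cr^{s+d/2}+\Theta_B)\,Q(v')^{1/2}.$$
Hence $|\vartheta(v)|\le C(r^{s+d/2}+\Theta_B)|v|_{s,2B}$. By (E1), all neurons in $B$ can be replaced by $m_0$ neurons at a cost in squared error of at most
$$C\big(r^{2s+d}+\Theta_B^2+|u|_{s,2B}^2\big).\tag{E2}$$

**Step 2. Removing a neuron.** Take $r=R\ell$, and choose at least $cR^{-d}n$ such balls with the $4B$ disjoint. If $v_B$ is supported in $2B$, then $\|v_B\|_{L^1}\le Cr^{s+d/2}Q(v_B)^{1/2}$. By (P1) and Schur's test, $Q(\sum v_B)\le C\sum Q(v_B)$. Consequently,
$$\sum_B\big(\Theta_B^2+|u|_{s,2B}^2\big)\le CQ(u)\le Cn\lambda,$$
so some summand is at most $CR^d\lambda$.

A ball with at most $m_0$ neurons contains an empty ball of radius $cr$. A bump $v$ on that empty ball has $Q(u,v)=\nu(v)\ge cr^d$ and $Q(v)\le Cr^{d-2s}$. This forces $\Theta_B^2\ge cR^{d+2s}\lambda$.

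For a large fixed $R$, the ball with the small summand therefore contains more than $m_0$ neurons. Compressing it gives
$$E_{n-1}^2\le E_n^2+C\lambda.\tag{E3}$$

**Step 3. Adding a neuron, and covering.** Suppose that $B(w,t)\subset\Omega$ contains no neuron, that $t\le\ell^{1/3}$, and that $|u|\le M$ on $B(w,\ell^{1/3})$. Test $Au=\nu-\mu$ with a bump on $B(w,t)$. By (P1),
$$ct^d\le CMt^{d-2s}+C\ell^{s/3}t^d.$$
The last term can be absorbed, so
$$t\le CM^{1/(2s)}.\tag{E4}$$

Let $\varrho(w)=\operatorname{dist}(w,\partial\Omega)$. Let $w_0$ maximize $|u|\varrho^{4s}$ on $\Omega$, and write $|u(w_0)|=r^{2s}$. The inner half of $\Omega$ contains an empty ball of radius $c\ell$, so (E4) shows that the maximum is at least $c\ell^{2s}$. Together with $\|u\|_\infty\le C\ell^s$, this gives
$$c\ell\le r\le C\ell^{1/2},\qquad\varrho(w_0)\ge c\ell^{1/4}.$$

On $B(w_0,\varrho(w_0)/2)$ we have $|u|\le Cr^{2s}$. By (E4), every point of $B(w_0,\ell^{1/3})$ is within $Cr$ of $W$. Then (A2) gives
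$$|v(w_0)|^2\le Cr^{2s-d}Q(v)\quad\text{whenever }v|_W=0.$$
By (A1), there is a measure $\mu'$ on $W$ such that $\vartheta=\delta_{w_0}-\mu'$ has $\|\vartheta\|_*^2\le Cr^{2s-d}$. Since $\vartheta(u)=u(w_0)$, the best multiple of $\vartheta$ in (E1) yields
$$E_{n+1}^2\le e(\nu,W)^2-cr^{2s+d}.$$

Letting $e(\nu,W)$ approach $E_n$ gives
$$E_{n+1}^2\le E_n^2-c\lambda.\tag{E5}$$
Comparing the same inequality with (E3) gives $r\le C\ell$. Thus $|u|\le C\ell^{2s}$ on each compact subset of $\Omega$, and (E4) proves (i).

**Step 4. Local counts.** For $w$ in a compact subset of $\Omega$, put
$$U(z)=\ell^{-2s}u(w+\ell z),\qquad X(w)=\|U\|_{H^s(B(0,1))}.$$
Take fixed cutoffs $\phi$ and $\chi$, equal to $1$ on the balls of radii $1$ and $3$ and supported in those of radii $2$ and $4$, respectively. By Step 3 and (P1), $U$ is bounded on $B(0,4)$, and $A_\ell((1-\chi)U)$ is bounded on $B(0,2)$.

The function $\phi^2U$ vanishes at the neurons, so $\langle A_\ell U,\phi^2U\rangle=\int h\phi^2U=O(1)$. By (P3),
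$$c\|\phi U\|_s^2\le\langle[A_\ell,\phi]\chi U,\phi U\rangle+C\le C\|\chi U\|_{s-1}\|\phi U\|_s+C.$$
Interpolation gives $\|\chi U\|_{s-1}\le\varepsilon\|\chi U\|_s+C_\varepsilon$. Hence
$$X(w)\le\tfrac12\sup_{|w'-w|\le4\ell}X(w')+C.$$
The global bound on $Q(u)$ bounds $X$ by a power of $1/\ell$. Iterating the last inequality $\lfloor c/\ell\rfloor$ times therefore gives $X\le C$ on compact subsets of $\Omega$.

For $B=B(w,\ell)$, this and the bound on $A_\ell((1-\chi)U)$ give $\Theta_B^2+|u|_{s,2B}^2\le C\lambda$. If $B$ contains $m_0+j$ neurons, then (E2) gives $E_{n-j}^2\le E_n^2+C\lambda$. By (E5), $j$ is bounded. This proves (ii).

**Step 5. Separation.** Let $k\le1$. Suppose that, along a subsequence, two neurons in $\Omega'$ are $o(\ell)$ apart. We may assume that they converge to a point $w$. In a chart normal at $w$, rescale about one of them as in Step 4. Divide masses by $\ell^d$ and squared errors by $\lambda$, and call the rescaled potential $U_n$.

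By (ii), after passing to a subsequence, there is a ball $B$ centered at $0$ such that all rescaled neurons in $2B$ tend to $0$. There are at least two of them. Let $\mu_n$ be the rescaled part of $\mu$ that they carry. On $B$ we have $A_\ell U_n=h-\mu_n$, so Step 4 bounds $\mu_n$ in $H^{-s}$.

Pass to a weak limit $\mu_\infty$, which is supported at $0$. Since $s-d/2=k+1/2$, it has order at most $k$. Thus
$$\mu_\infty(v)=a\,v(0)+y\cdot\nabla v(0),$$
with $y=0$ if $k=0$.

Polar coordinates and the Fourier transform of $|t|^{2k+1}$ show that $g_w^{-1}(D)$ has the fundamental solution
$$\Phi(z)=\frac{(-1)^{k+1}k!^2}{2(2k+1)!}\int_{\mathbb S^d\cap w^\perp}|z\cdot x|^{2k+1}\rho(x)\,dx.$$
Put $V_n=U_n+\Phi*\mu_n$, which is bounded in $H^s_{\rm loc}$. Let $\chi$ be a cutoff equal to $1$ on $2B$. By (P1) and (P3), the point masses cancel in $g_w^{-1}(D)(\chi V_n)$. On $B$, this distribution is a uniformly bounded function plus a term tending to zero in $H^{-s}$.

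By interior elliptic regularity, $V_n$ is, on $\frac12B$, the sum of a sequence bounded in $C^{2s-1/2}$ and a sequence tending to zero in $H^s$. A subsequence thus converges strongly in $H^s(\frac12B)$ to some $V\in C^{2k+1}$.

Let $\mu'$ be a fixed finitely supported measure in $\frac14B$ with the same moments of order at most $k$ as $\mu_\infty$. We replace $\mu_n$ by $\mu'$. The corresponding moments of $\mu'-\mu_n$ tend to zero. By (i), they can be cancelled by a measure of total variation $o(1)$ on existing neurons outside $2B$ at bounded rescaled distance. Call the total change $\vartheta_n$.

The sequence $\vartheta_n$ is bounded in $H^{-s}$, and $|\hat\vartheta_n(\xi)|\le C|\xi|^{k+1}$ near $0$. Hence $\int|\hat\vartheta_n|^2|\xi|^{-2s-1/2}d\xi$ is bounded. Before rescaling, this says that the squared $H^{-s-1/4}$ norm of the change is $O(\ell^{1/2}\lambda)$. We may therefore discard the lower order terms of $G$ and freeze its symbol at $w$.

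Write $\mathcal B(\zeta)=\langle\Phi*\zeta,\zeta\rangle$. The rescaled change (E1) equals
$$\mathcal B(\vartheta_n)-2\vartheta_n(U_n)+o(1)=\mathcal B(\mu')-\mathcal B(\mu_n)-2(\mu'-\mu_n)(V_n)+o(1).$$
On $H^{-s}$ distributions supported in $B$, the form $\mathcal B$ is a nonnegative form plus a compact one, so it is weakly lower semicontinuous. Also $\mathcal B(\mu_\infty)=0$, because all derivatives of $\Phi$ of order at most $2k$ vanish at $0$. The upper limit of the rescaled change is therefore at most
$$\mathcal B(\mu')-2(\mu'-\mu_\infty)(V).\tag{E6}$$

If $y=0$, take $\mu'=a\delta_0$. This saves a neuron at cost at most $o(\lambda)$, contradicting (E5).

If $y\ne0$, then $k=1$ and $\Phi(y)>0$. For small $t>0$, take
$$\mu'=\Big(\frac a2+\frac1{2t}\Big)\delta_{ty}+\Big(\frac a2-\frac1{2t}\Big)\delta_{-ty}.$$
This uses no additional neurons. We have $\mathcal B(\mu')=-4t\,\Phi(y)+O(t^3)$. Since $V\in C^3$, we also have $(\mu'-\mu_\infty)(V)=O(t^2)$. Thus (E6) is negative for a small fixed $t$. The squared error then falls by a fixed multiple of $\lambda$, contradicting $e(\nu,W_n)^2\le E_n^2+o(\lambda)$. This proves (iii). ∎
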